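\documentclass[11pt]{amsart}

\usepackage{a4wide,enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{de}{Definition}[section]
\newtheorem{ex}[de]{Example}
\theoremstyle{plain}
\newtheorem{teo}[de]{Theorem}
\newtheorem{prop}[de]{Proposition}
\newtheorem{cor}[de]{Corollary}
\theoremstyle{remark}
\newtheorem{oss}[de]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\exc}{\operatorname{exc}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ang}[1]{\left< #1 \right>}

\title[Admissible drift estimators in Sobolev spaces]{Admissible estimators of a Brownian drift in Sobolev spaces: the critical regularity is $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study admissible estimators of the drift $u\in H^1_0$ of a Brownian motion, for the risks associated to the Sobolev spaces $W^{\alpha,2}$. Every admissible estimator, linear or not, has $L^2$ modulus of continuity $O(r^{3/4})$ along a sequence of scales $r\to0$, and the exponent is optimal for all $\alpha\le3/4$. Stein's bound of two on the number of unshrunk coordinates acquires a second term, whose sharp constant we determine. For $\alpha<1/2$ we also construct an admissible super-efficient estimator with values in $H^1_0$.
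\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the estimation of the drift $u\in H^1_0$ of a shifted Brownian motion $X$, observed once on $[0,1]$. Its starting point is \cite{MPT}, where E.\ Musta, M.\ Pratelli and D.\ Trevisan, building on \cite{PR}, measure the risk in the fractional Sobolev spaces $W^{\alpha,2}$ and ask whether an estimator can be as regular as the parameter. For unbiased estimators their answer is negative: the risk is infinite as soon as $\alpha\ge1/2$. For $\alpha<1/2$ they improve on the efficient estimator $X$ by adding a correction in $H^1_0$, so the improved estimator is still as rough as $X$.

We ask the same question for \emph{admissible} estimators, those which cannot be improved any further. In finite dimension, admissible estimators leave at most two coordinates unshrunk \cite{Ste56}, they are generalized Bayes \cite{Sac,Bro}, and they are the same for all positive definite quadratic losses. In infinite dimension, A.\ Mandelbaum \cite{Man} found all admissible linear estimators for the $H^1_0$ risk, where finiteness of the risk already forces regularity. The Stein estimators of \cite{BW,PR,MPT} are designed for weaker risks, and for these we know of no general regularity result. The closest work is by A.\ Mandelbaum and L.\ Shepp \cite{MS}. They consider the constant estimator whose coefficients, in an orthonormal basis of $H^1_0$, all equal one. They prove that it is inadmissible if the $k$-th coefficient has weight $k^{-p}$ in the loss, with $p>1$, and admissible if the weights decay at a fast enough exponential rate. See also \cite{YK} for Gaussian priors and compact parameter sets.

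Our main result is that \emph{every} sufficiently rough estimator is inadmissible. If $\xi$ is admissible for one of the Sobolev risks, or for the $L^2$ risk, then its $L^2$ modulus of continuity satisfies
\[
\liminf_{r\to0}\ r^{-3/4}\,\omega(\xi,r)\le C\quad\text{a.s.,}
\]
with a universal constant $C$ (Theorem \ref{teo:reg}). Nothing is assumed on the form of $\xi$. In particular, no estimator which differs from $X$ by an $H^1_0$-valued correction is admissible. The exponent is optimal: there is an estimator, admissible for all $\alpha\le3/4$, with $\omega(\xi,r)=r^{3/4+o(1)}$ as $r\to0$ (Theorem \ref{teo:sharp}). Thus the critical regularity for admissibility lies strictly between that of the observation, $1/2$, and that of the parameter, $1$, and it is the same for all $\alpha\le3/4$.

The intuition is the following. A function of regularity $3/4$ has $H^1_0$ energy $\sqrt n$ on its first $n$ frequencies. This is the level at which a signal of unknown direction in $\R^n$ becomes detectable \cite{IS}; the same threshold appears for mixed fractional Brownian motion \cite{Che}. A rougher estimator acts as if it had a prior which the data refute, at a faster rate than the loss discounts high frequencies. Since there need not be any such prior, the proof moves the observation along a shift driven by the estimator itself. Convexity controls both the Jacobian of the shift and the likelihood gained along it.

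The same method gives an inequality with a sharp constant. Suppose that an admissible estimator leaves $d$ Fourier coefficients unshrunk, and uses at least $\kappa\sqrt n$ degrees of freedom on the first $n$ of them, for all large $n$. Then
\[
d+\frac{\kappa^2}{16\,(1-\alpha)}\le2
\]
(Theorem \ref{teo:df}), and every pair $(d,\kappa)$ allowed by this inequality is attained by an admissible linear estimator (Theorem \ref{teo:lin}). Dropping the second term gives Stein's theorem. As consequences, we find the exact threshold for admissibility of posterior means under Gaussian priors with power law variances, and admissible estimators which are not generalized Bayes for any measure on $H^1_0$. Finally, for each $\alpha<1/2$ we give an explicit estimator which beats the Cramer-Rao bound of \cite{MPT}, has finite risk in $H^1_0$, and is admissible (Theorem \ref{teo:stein}).

Section \ref{sec:adm} fixes the setting and proves the classical admissibility criteria in the form we need. Section \ref{sec:shift} contains the estimate on shifts from which all our necessary conditions follow. We apply it to regularity in Section \ref{sec:reg} and to degrees of freedom in Section \ref{sec:df}. The super-efficient estimator is constructed in Section \ref{sec:stein}.

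\section{Admissible estimators for a shifted Brownian motion}\label{sec:adm}

Let $X=(X_t)_{t\in[0,1]}$ be the canonical process under the Wiener measure $\p$. The parameter set is the space $H^1_0$ of deterministic functions $u_t=\int_0^t\dot u_s\,ds$ with $\dot u\in L^2(0,1)$, and $\p^u$ is the law of $X+u$. These laws are all equivalent, so ``a.s.'' is unambiguous. For $\alpha\in(0,1)$ we use the energy of \cite{MPT},
\[
\|f\|_\alpha^2:=\int_0^1\int_0^1\frac{|f_t-f_s|^2}{|t-s|^{2\alpha+1}}\,dt\,ds,
\]
and we complete the scale by $\|f\|_0:=\inf_{c\in\R}\|f-c\|_{L^2}$ and $\|f\|_1:=\|\dot f\|_{L^2}$, the latter being $+\infty$ if $f\notin H^1$. These energies vanish on constants, so we identify functions which differ by a constant.

\begin{de}
An estimator is a measurable function $\xi$ of $X$ with values in $L^2(0,1)$. Its risk in $W^{\alpha,2}$ is $\E^u[\,\|\xi-u\|_\alpha^2\,]$. Another estimator dominates $\xi$ if its risk is not larger for every $u\in H^1_0$, and is smaller for some $u$. We say that $\xi$ is admissible in $W^{\alpha,2}$ if no estimator dominates it.
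\end{de}

We use the same terminology for other Hilbert norms. An admissible estimator has finite risk for at least one $u$, since otherwise the null estimator would dominate it. The next fact is Shinozaki's lemma (see \cite{Rao}), whose proof works in any dimension.

\begin{prop}[Change of norm]\label{prop:norm}
Let $\iota:\K\to\K'$ be a bounded linear map between separable Hilbert spaces, with $H^1_0\subseteq\K$. If $\xi$ is admissible for the loss $\|\cdot-\,u\|^2_\K$, then $\iota\xi$ is admissible for the loss $\|\cdot-\,\iota u\|_{\K'}^2$.
\end{prop}

\begin{proof}
We may assume $\|\iota\|\le1$. Suppose that $\eta$ dominates $\iota\xi$. Replacing $\eta$ with $(\eta+\iota\xi)/2$, we may assume by strict convexity that its risk is strictly smaller wherever that of $\iota\xi$ is finite. With $g:=\eta-\iota\xi$, we have
\[
\|\xi+\iota^*g-u\|^2-\|\xi-u\|^2\le2\ang{\iota\xi-\iota u,g}+\|g\|^2=\|\eta-\iota u\|^2-\|\iota\xi-\iota u\|^2 .
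\]
Hence $\xi+\iota^*g$ dominates $\xi$.
\end{proof}

Thus admissibility is unchanged by passing to an equivalent Hilbert norm, and admissibility in $W^{\alpha,2}$ implies admissibility in $W^{\beta,2}$ for $\beta\le\alpha$. An estimator which is admissible for the usual $L^2$ risk, with no identification of constants, is admissible for $\alpha=0$. So our necessary conditions apply to that risk as well.

We now introduce coordinates. The functions $e_k(t):=\sqrt2\,(1-\cos k\pi t)/(k\pi)$, $k\ge1$, form an orthonormal basis of $H^1_0$. Up to a constant, each $f\in L^2(0,1)$ has a cosine expansion $f=\sum_k\hat f_ke_k$. Even reflection and Parseval's identity give the standard equivalence
\begin{equation}\label{eq:norm}
\|f\|_\alpha^2\asymp\sum_kk^{-p}\hat f_k^2,\qquad p=2(1-\alpha),
\end{equation}
where $\asymp$ means that the ratio is bounded above and below by positive constants. The $L^2$ modulus of continuity is
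\[
\omega(f,r):=\sup_{0<s\le r}\Big(\int_0^{1-s}|f_{t+s}-f_t|^2\,dt\Big)^{1/2},\qquad r\in(0,1).
\]
By \cite[Chapter 6, Theorem 2.4]{DL}, $\omega(f,r)\asymp\inf_g\{\|f-g\|_{L^2}+r\|\dot g\|_{L^2}\}$ with universal constants, that is,
\begin{equation}\label{eq:mod}
\omega(f,r)^2\asymp\sum_k\min\{r^2,k^{-2}\}\,\hat f_k^2 .
\end{equation}

Under $\p^u$, the variables $x_k:=\hat X_k=\int_0^1\dot e_k\,dX$ are independent with laws $N(\theta_k,1)$, where $\theta_k:=\hat u_k$, and they determine $X$. We may therefore take $x\in\R^\N$ as the observation and $\theta\in\ell^2$ as the parameter. Then $\p^\theta=L^\theta\,\p$, where
\[
L^\theta(x):=\exp\Big(\sum_k\theta_kx_k-\frac12|\theta|^2\Big)
\]
wherever the series converges, and $|\cdot|$ is the $\ell^2$ norm. An estimator $\xi$ becomes the Borel map $\delta=(\hat\xi_k)_{k\ge1}$ of $\R^\N$ into itself. Given bounded positive weights $w=(w_k)$, we write
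\[
\|a\|_w^2:=\sum_kw_ka_k^2,\qquad R(\theta,\delta):=\E^\theta[\,\|\delta-\theta\|_w^2\,].
\]
By \eqref{eq:norm} and Proposition \ref{prop:norm}, $\xi$ is admissible in $W^{\alpha,2}$ if and only if $\delta$ is admissible for the weights $w_k=k^{-p}$.

By a \emph{prior} we mean a nonzero finite measure $\Pi$ with finite second moment, carried by a finite-dimensional subspace of $\ell^2$. Its marginal density and its Bayes estimator are
\[
m_\Pi:=\int L^\theta\,\Pi(d\theta),\qquad\delta^\Pi:=\frac1{m_\Pi}\int\theta\,L^\theta\,\Pi(d\theta).
\]
Since $\delta^\Pi$ is a conditional expectation, its integrated risk is finite, and every $\delta$ satisfies
\begin{equation}\label{eq:exc}
\int R(\theta,\delta)\,\Pi(d\theta)-\int R(\theta,\delta^\Pi)\,\Pi(d\theta)=\E\big[\,m_\Pi\,\|\delta-\delta^\Pi\|_w^2\,\big]=:\exc(\Pi,\delta).
\end{equation}
The next two propositions, on this excess risk, are versions of the criteria of Blyth \cite{Bly} and Stein \cite{Ste55}.

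\begin{prop}[Sufficient condition]\label{prop:blyth}
Let $\Pi_j$ be priors and let $\epsilon_j\in(0,\infty)$ satisfy $\exc(\Pi_j,\delta)\le\epsilon_j$. If $\limsup_j\E[m_{\Pi_j}1_A]/\epsilon_j=\infty$ for every event $A$ with $\p(A)>0$, then $\delta$ is admissible.
\end{prop}

\begin{proof}
If $R(\cdot,\eta)\le R(\cdot,\delta)$, then $\exc(\Pi_j,\eta)\le\epsilon_j$ by \eqref{eq:exc}, so $\E[m_{\Pi_j}\|\eta-\delta\|_w^2]\le4\epsilon_j$. Hence $\{\|\eta-\delta\|_w>c\}$ is negligible for every $c>0$.
\end{proof}

\begin{prop}[Necessary condition]\label{prop:stein}
Let $\delta$ be admissible, with $R(0,\delta)<\infty$. For every $\epsilon>0$ there is a finitely supported prior $\Pi$ with $m_\Pi\ge1$ and $\exc(\Pi,\delta)\le\epsilon$.
\end{prop}

\begin{proof}
For $\theta$ with $R(\theta,\delta)<\infty$, put $\Delta(\theta,\eta):=R(\theta,\eta)-R(\theta,\delta)$. Consider the Hilbert space of estimators with $\E[\|\eta\|_w^2]<\infty$. For $c>0$, its subset
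\[
\{\eta:\ \Delta(0,\eta)\le-\epsilon,\ \Delta(\theta,\eta)\le c\}
\]
is convex, bounded and, by Fatou's lemma, closed. It is therefore weakly compact. By admissibility, the intersection of these sets over $\theta$ and $c$ is empty, so some finite intersection is empty. Thus there are $\theta^0=0,\theta^1,\dots,\theta^n$ and $c>0$ such that $z^*:=(-\epsilon,c,\dots,c)$ lies outside the convex set
\[
G:=\{z\in\R^{n+1}:\ \text{for some $\eta$, }z_i\ge\Delta(\theta^i,\eta)\text{ for }i=0,\dots,n\}.
\]
Take $q\ne0$ with $\ang{q,z}\ge\ang{q,z^*}$ on $G$. Since $G$ contains $[0,\infty)^{n+1}$, all $q_i$ are non-negative and $q_0\epsilon\ge c\sum_{i\ge1}q_i$. We may thus normalize $q_0=1$. Let $\Pi$ put mass $q_i$ at $\theta^i$. Then $m_\Pi\ge1$, and the choice $\eta=\delta^\Pi$ gives $-\exc(\Pi,\delta)\ge\ang{q,z^*}\ge-\epsilon$.
\end{proof}

The origin plays no special role here. If $\delta$ is admissible and $R(\theta,\delta)<\infty$, then the \emph{translated estimator} $\delta(\cdot+\theta)-\theta$ is admissible and has finite risk at $0$.

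\section{Shifts driven by an admissible estimator}\label{sec:shift}

In this section $w$ is any bounded sequence of positive weights, and $\delta$ is an admissible estimator with $R(0,\delta)<\infty$. Given $K\ge1$, we write $x=(y,z)$, where $y\in\R^K$ collects the first $K$ coordinates. The following is the part of the finite-dimensional complete class theorem \cite{Bro} that we need.

\begin{prop}\label{prop:convex}
For a.e.\ $z$ there is a convex function $\phi_z:\R^K\to\R$ such that $\nabla\phi_z(y)=(\delta_k(y,z))_{k\le K}$ for a.e.\ $y$.
\end{prop}

\begin{proof}
Let $\Pi_j$ be given by Proposition \ref{prop:stein} with $\epsilon=2^{-j}$, so that $\sum_j\E[\|\delta-\delta^{\Pi_j}\|_w^2]<\infty$. The functions $y\mapsto\log m_{\Pi_j}(y,z)$ are smooth and convex, with bounded gradients $(\delta^{\Pi_j}_k)_{k\le K}$. For a.e.\ $z$, these gradients converge to $(\delta_k)_{k\le K}$ in $L^2$ of the Gaussian measure on $\R^K$. By the Gaussian Poincar\'e inequality, the functions themselves converge in the Gaussian Sobolev space, once their means are subtracted. A subsequence converges a.e., hence on a dense set, hence locally uniformly to a finite convex function \cite[Theorem 10.8]{Roc}.
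\end{proof}

\begin{de}
A shift on $[0,\tau]$ is a random path of the form
\[
h_k(t)=s_k(t)\,x_k+\sigma_k(t)\,\delta_k(x),\qquad k\ge1,
\]
where $s_k,\sigma_k:[0,\tau]\to[0,\infty)$ are deterministic Lipschitz functions which vanish at $t=0$, and vanish identically for $k$ larger than some $K$.
\end{de}

Fix a finite, possibly empty, set $I$ of indices such that $\delta_k=x_k$ a.s.\ for $k\in I$. To a shift we associate the random functions of $t$
\begin{equation}\label{eq:lambda}
J:=\sum_k\Big(\log(1+s_k)-x_kh_k-\frac{h_k^2}2\Big),\qquad
\Lambda:=J+\sum_k\delta_k(x)\,h_k+\frac12\sum_{k\in I}h_k^2 .
\end{equation}
If $\delta$ were the Bayes estimator of a prior, $e^\Lambda$ would be a lower bound for the factor by which $x\mapsto x+h$ expands the marginal law of the observation. Note that $\Lambda$ involves $\delta$ only at the starting point $x$. The next result says that $\Lambda$ cannot grow quickly in comparison with the speed of the shift. It is inspired by Brown's link between admissibility and recurrence \cite{Bro}, and by the use of flows to prove transience \cite{Lyo}.

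\begin{teo}[Shift estimate]\label{teo:shift}
Let $b\in L^1(0,\infty)$ and $c>0$. There is a finite constant $\Lambda_*$, depending only on $\delta$, $w$, $b$ and $c$, with the following property. If $h$ is a shift on some interval $[0,\tau]$, and $A$ is an event with $\p(A)\ge c$ on which
\begin{equation}\label{eq:speed}
\|\dot h(t)\|_{1/w}\,e^{-\Lambda(t)/2}\le b(t)\quad\text{for a.e.\ }t\in[0,\tau],
\end{equation}
then $\inf_A\Lambda(\tau)\le\Lambda_*$.
\end{teo}

\begin{proof}
We enlarge $K$ so that $I\subseteq\{1,\dots,K\}$.

\emph{Step 1: change of variables.} We claim that, for every $t$ and every Borel $F\ge0$,
\begin{equation}\label{eq:change}
\E\big[\,F(x+h(t))\,e^{J(t)}\,\big]\le\E[F].
\end{equation}
Fix $t$, and fix $z$ as in Proposition \ref{prop:convex}. Let $S$ and $D$ be the diagonal $K\times K$ matrices with entries $1+s_k$ and $\sigma_k/(1+s_k)$. For a.e.\ $y$ we have $y+h=SU(y)$, where $U(y):=y+D\nabla\phi_z(y)$ is defined at the points of differentiability of $\phi_z$. If all $\sigma_k$ with $k\le K$ are positive, monotonicity of $\nabla\phi_z$ gives
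\[
\ang{D^{-1}(U(y)-U(y')),y-y'}\ge\ang{D^{-1}(y-y'),y-y'}.
\]
So $U$ is injective, and its inverse is $1$-Lipschitz for the Euclidean norm defined by $D^{-1}$. Such an inverse does not increase Lebesgue measure. Therefore, for every Borel $f\ge0$,
\begin{equation}\label{eq:leb}
\det S\int_{\R^K}f(y+h)\,dy\le\int_{\R^K}f(y)\,dy .
\end{equation}
If some $\sigma_k$ vanish, $U$ preserves the corresponding coordinates. The argument then applies on each slice where they are fixed, and \eqref{eq:leb} follows by Fubini's theorem. Taking $f(y)=F(y,z)e^{-|y|^2/2}$ and integrating in $z$ proves \eqref{eq:change}.

\emph{Step 2: convexity.} For $z$ as above, consider the null set of $y$ where $\phi_z$ is not differentiable or its gradient differs from $(\delta_k)_{k\le K}$. By \eqref{eq:leb} and Fubini's theorem, for a.e.\ $y$ the point $y+h(t)$ avoids this set for a.e.\ $t$. The chain rule then applies to the Lipschitz function $t\mapsto\phi_z(y+h(t))$, and a.s.
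\[
\Phi(t):=\int_0^t\ang{\delta(x+h(r)),\dot h(r)}dr=\phi_z(y+h(t))-\phi_z(y),\qquad t\in[0,\tau].
\]
The locally Lipschitz function $\phi_z(y)-\frac12\sum_{k\in I}y_k^2$ does not depend on $(y_k)_{k\in I}$, because the corresponding derivatives vanish a.e. Setting these variables to zero shows that it is convex. Hence, a.s.,
\begin{equation}\label{eq:conv}
\Phi(t)\ge\ang{\delta(x),h(t)}+\frac12\sum_{k\in I}h_k(t)^2=\Lambda(t)-J(t),\qquad t\in[0,\tau].
\end{equation}

\emph{Step 3: comparison with a prior.} Choose $\epsilon>0$ with $\sqrt\epsilon\,\|b\|_{L^1}\le c$. Let $\Pi$ be given by Proposition \ref{prop:stein}, and write $m=m_\Pi$. This choice does not depend on the shift or on $A$. Put
\[
v(t):=m(x+h(t))^{1/2}\,e^{-\Phi(t)/2}.
\]
Then $v(0)\ge1$ and, by \eqref{eq:conv} and the identity $\partial_k\log m=\delta^\Pi_k$,
\begin{equation}\label{eq:v}
v^2\le m(x+h)\,e^{J-\Lambda},\qquad\dot v=\frac v2\ang{(\delta^\Pi-\delta)(x+h),\dot h}.
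\end{equation}
Let $F:=m\,\|\delta-\delta^\Pi\|_w^2$, so that $\E[F]\le\epsilon$. By \eqref{eq:speed} and \eqref{eq:v}, on $A$ we have
\[
|\dot v(t)|\le\frac{b(t)}2\Big(F(x+h(t))\,e^{J(t)}\Big)^{1/2}.
\]
The Cauchy-Schwarz inequality and \eqref{eq:change} give $\E[1_A|\dot v(t)|]\le b(t)\sqrt\epsilon/2$. Integrating in $t$, we find $\E[1_Av(\tau)]\ge c/2$. On the other hand, if $\Lambda(\tau)\ge a$ on $A$, then \eqref{eq:v} and \eqref{eq:change} give $\E[1_Av(\tau)]\le e^{-a/2}\,\E[m]^{1/2}$. Since $\E[m]$ is the total mass of $\Pi$, the statement holds with $\Lambda_*=\log(4\E[m]/c^2)<\infty$.
\end{proof}

To estimate $\Lambda$ we shall use the following observation. Kolmogorov's criterion and Kronecker's lemma give $\sum_{k\le n}k^{-1/2}(x_k^2-1)=o(\sum_{k\le n}k^{-1})$ a.s. Summing by parts, for every $\epsilon>0$ we get an a.s.\ finite random variable $C_\epsilon$ such that
\begin{equation}\label{eq:noise}
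\Big|\sum_ka_k\,\frac{x_k^2-1}{\sqrt k}\Big|\le\epsilon\sum_k\frac{a_k}k+C_\epsilon\,a_1,
\end{equation}
simultaneously for all non-increasing, finitely supported sequences $a_k\ge0$.

\section{Regularity of admissible estimators}\label{sec:reg}

\begin{teo}[Admissibility implies regularity]\label{teo:reg}
There is a universal constant $C$ such that every estimator $\xi$ which is admissible in $W^{\alpha,2}$, for some $\alpha\in[0,1]$, satisfies
\[
\liminf_{r\to0}\ r^{-3/4}\,\omega(\xi,r)\le C\quad\text{a.s.}
\]
\end{teo}

\begin{proof}
We first prove an estimate in coordinates. Let $\delta$ be admissible for the weights $w_k=k^{-p}$, where $p>1$, and put $q:=p-1/2$. We claim that
\begin{equation}\label{eq:energy}
\mathcal E(t):=\sum_k\frac{\min\{1,tk^{-q}\}}{\sqrt k}\,\delta_k^2\qquad\text{satisfies}\qquad\liminf_{t\to\infty}\frac{\mathcal E(t)}{\log t}\le8+\frac3{2q}\quad\text{a.s.}
\end{equation}
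Subtracting $\theta\in\ell^2$ from $\delta$ changes $\mathcal E(t)^{1/2}$ by at most $|\theta|$. Passing to a translated estimator, we may therefore assume $R(0,\delta)<\infty$.

We take $I=\emptyset$ and shift in the direction of $x+\delta(x)$, choosing
\[
s_k(t)=\sigma_k(t)=\frac{\min\{1,tk^{-q}\}}{2\sqrt k},\qquad k\le K.
\]
With this direction, $(\delta_k-x_k)h_k=s_k(\delta_k^2-x_k^2)$ contains no mixed term. We also have $h_k^2/2\le s_k^2(x_k^2+\delta_k^2)$, $\log(1+s_k)\ge s_k-s_k^2/2$ and $s_k\le1/2$. Hence
\[
\Lambda\ge\frac12\sum_ks_k\delta_k^2-\frac32\sum_ks_k^2-\sum_k(s_k+s_k^2)(x_k^2-1).
\]
The sequence $a_k=\sqrt k\,(s_k+s_k^2)$ is non-increasing and bounded by $\min\{1,tk^{-q}\}$. Moreover,
\[
\sum_k\frac{\min\{1,tk^{-q}\}}k\le\frac1q\log(1+t)+C,
\]
and the left hand side is at least $4\sum_ks_k^2$. Let $\mathcal E_K$ be the sum of the first $K$ terms of $\mathcal E$. By \eqref{eq:noise}, for each $\epsilon>0$ there is an a.s.\ finite $C'_\epsilon$, not depending on $t$ or $K$, such that
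\begin{equation}\label{eq:lower}
\Lambda(t)\ge\frac14\,\mathcal E_K(t)-\Big(\frac3{8q}+\epsilon\Big)\log(1+t)-C'_\epsilon .
\end{equation}
Since $|\dot s_k|\le w_k/2$, the speed satisfies $\|\dot h(t)\|_{1/w}\le\|x+\delta\|_w$, which is a.s.\ finite because $p>1$.

Suppose that \eqref{eq:energy} fails. Then there are constants $\epsilon,C_1>0$ and an event $A_0$ of positive probability on which $C'_\epsilon\le C_1$, $\|x+\delta\|_w\le C_1$ and
\[
\mathcal E(t)\ge\Big(8+\frac3{2q}+8\epsilon\Big)\log(1+t)-C_1\quad\text{for all }t\ge0.
\]
Given $\tau$, choose $K$ so large that $A:=A_0\cap\{\tau\sum_{k>K}w_k\delta_k^2\le1\}$ has probability at least $\p(A_0)/2$. On $A$ we have $\mathcal E_K(t)\ge\mathcal E(t)-1$ for $t\le\tau$, so \eqref{eq:lower} gives
\[
\Lambda(t)\ge(2+\epsilon)\log(1+t)-C_2,\qquad t\le\tau,
\]
with $C_2$ not depending on $\tau$. Thus \eqref{eq:speed} holds with the integrable function $b(t)=C_1e^{C_2/2}(1+t)^{-1-\epsilon/2}$, while $\inf_A\Lambda(\tau)\to\infty$ as $\tau\to\infty$. This contradicts Theorem \ref{teo:shift} and proves \eqref{eq:energy}.

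Now let $\xi$ be as in the statement. By Proposition \ref{prop:norm} we may take $\alpha=0$, so $p=2$ and the bound in \eqref{eq:energy} equals $9$. Since
\[
\int_{t^{-2/3}}^\infty\min\{r^2,k^{-2}\}\,r^{-5/2}\,dr\le\frac83\min\{k^{-1/2},tk^{-2}\},
\]
the function $g(r):=r^{-3/2}\sum_k\min\{r^2,k^{-2}\}\delta_k^2$ satisfies $\int_{t^{-2/3}}^\infty g(r)\,dr/r\le\frac83\mathcal E(t)$. Hence $\frac23\liminf_{r\to0}g(r)\le24$ a.s., and we conclude by \eqref{eq:mod}.
\end{proof}

The constant estimator $\delta_k\equiv1$ violates \eqref{eq:energy}, so we recover the inadmissibility theorem of \cite{MS}. The next consequence covers all estimators of the form $X_t+\int_0^tD_s\log F\,ds$ considered for Brownian motion in \cite{PR,MPT}, where $D$ is the Malliavin derivative, whatever the functional $F$.

\begin{cor}
Let $\xi=cX+\zeta$, where $c\ne0$ and $\zeta\in W^{1/2,2}$ with positive probability. Then $\xi$ is inadmissible in $W^{\alpha,2}$ for every $\alpha\in[0,1]$.
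\end{cor}

\begin{proof}
By \eqref{eq:mod} and the law of large numbers, $\liminf_{r\to0}r^{-1/2}\omega(X,r)>0$ a.s. By \eqref{eq:norm}, \eqref{eq:mod} and dominated convergence, $\omega(\zeta,r)=o(r^{1/2})$ when $\zeta\in W^{1/2,2}$. So $r^{-3/4}\omega(\xi,r)\to\infty$ with positive probability.
\end{proof}

We turn to the optimality of the exponent. We need a mixture of likelihoods on $\R^n$ which is typically of order one, but has a gradient of order $n^{1/4}$. We obtain it from Derrida's random energy model at low temperature \cite{Der}. The scaling is that of Nazarov's random polytopes with large Gaussian perimeter \cite{Naz}.

\begin{prop}\label{prop:rem}
There are constants $c,C>0$ with the following property. For all large $n$, there are $a_n\in\R$ and finitely many vectors $\theta^i\in\R^n$, with $|\theta^i|\le2n^{1/4}$, such that $Y(x):=\sum_i\exp(\ang{\theta^i,x}-a_n)$ satisfies, for a standard Gaussian $x\in\R^n$,
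\[
\E\big[\sqrt Y\,\big]\le C,\qquad\p\big(|\nabla Y|\ge n^{1/4}\big)\ge c.
\]
\end{prop}

\begin{proof}
Put $\rho:=n^{1/4}$, $a:=3/4$, $a_n:=a\rho^2$ and $N:=\lceil\rho\,e^{a^2\rho^2/2}\rceil$. Take $\theta^1,\dots,\theta^N$ independent of each other and of $x$, with law $N(0,\rho^{-2}\mathrm{Id})$. Given $x$, the variables $y_i:=\ang{\theta^i,x}-a_n$ are independent with law $N(-a_n,s^2)$, where
\[
s^2=|x|^2/\rho^2=\rho^2+U,\qquad U:=(|x|^2-n)/\sqrt n .
\]
Completing the square, we see that $N$ times their density is
\[
\nu(y)=V\,e^{-ay}\,e^{-(y-aU)^2/(2s^2)},\qquad V:=\frac{Ne^{-a^2\rho^2/2}}{\sqrt{2\pi}\,s}\,e^{a^2U/2}.
\]
The expectations $\E[\rho^2/s^2]=n/(n-2)$ and $\E[e^{a^2U}]$ are bounded for large $n$, hence so is $\E[V]$. We split $Y$ according to the sign of $y_i$, and use subadditivity and concavity of the square root:
\begin{equation}\label{eq:half}
\E\big[\sqrt Y\,\big|\,x\big]\le\Big(\int_{-\infty}^0e^y\nu(y)\,dy\Big)^{1/2}+\int_0^\infty e^{y/2}\nu(y)\,dy\le2\sqrt V+4V .
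\end{equation}
So the expectation of $\sqrt Y$ over both $x$ and $(\theta^i)$ is bounded in $n$.

The event $\{|U|\le1\}$ has probability bounded below. On it, $s\ge1$ and $V$ lies between two positive constants. By \eqref{eq:half} and Markov's inequality, there is a constant $\gamma\ge1$ such that $\p(Y\le\gamma\,|\,x)\ge1/2$ on this event. The events
\[
G_i:=\Big\{e^{y_i}\ge8\gamma,\ \sum_{j\ne i}e^{y_j}\le\gamma\Big\}
\]
are disjoint. By conditional independence, their union $G$ satisfies $\p(G\,|\,x)\ge\frac12\int_{\log(8\gamma)}^\infty\nu$ on $\{|U|\le1\}$. Hence $\p(G)\ge2c$ for some constant $c>0$.

We now fix the vectors. With probability at least $c$, they satisfy $\p(G\,|\,(\theta^i))\ge c$. For a large constant $C$, they satisfy $\E[\sqrt Y\,|\,(\theta^i)]\le C$ with probability at least $1-c/2$. By Gaussian concentration, all $|\theta^i|$ lie in $[\rho/2,2\rho]$ except with probability at most $2Ne^{-c'n}$, which tends to $0$. Take a realization with these three properties. On $G_i$ we then have $|\nabla Y|=|\sum_je^{y_j}\theta^j|\ge8\gamma\cdot\rho/2-\gamma\cdot2\rho\ge\rho$.
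\end{proof}

\begin{teo}[Optimality of $3/4$]\label{teo:sharp}
There are a constant $C$ and an estimator $\xi$, admissible in $W^{\alpha,2}$ for every $\alpha\in[0,3/4]$, such that a.s., for all sufficiently small $r$,
\[
r^{3/4}\,|\log r|^{-C}\le\omega(\xi,r)\le C\,r^{3/4}.
\]
\end{teo}

\begin{proof}
We use the weights $w_k=k^{-1/2}$, which correspond to $\alpha=3/4$. For $l\ge l_0$, with $l_0$ large, let $Y_l$ be the function of Proposition \ref{prop:rem} with $n=2^l$, applied to the coordinates $2^l\le k<2^{l+1}$. These variables are independent. Put
\[
M:=1+\sum_{l\ge l_0}l^{-4}Y_l,\qquad\delta:=\frac1M\sum_{l\ge l_0}l^{-4}\nabla Y_l .
\]
Since $\sum_l\E[\sqrt{l^{-4}Y_l}\,]<\infty$, we have $\E[\sqrt M]<\infty$. Each vector $\theta^i$ appearing in $Y_l$ satisfies $\|\theta^i\|_w^2\le2^{-l/2}\cdot4\cdot2^{l/2}=4$. As $\delta$ is a convex combination of these vectors and of $0$, we get $\|\delta\|_w\le2$. Since $\min\{r^2,k^{-2}\}\le r^{3/2}k^{-1/2}$, the upper bound follows from \eqref{eq:mod}.

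To prove admissibility, let $m_j:=1+\sum_{l_0\le l\le j}l^{-4}Y_l$ and $r_j:=M-m_j$. Then $m_j=m_{\Pi_j}$ for a finitely supported prior $\Pi_j$. We can write $\delta=(m_j\delta^{\Pi_j}+r_j\delta')/M$, where $\delta^{\Pi_j}$ and $\delta'$ are again convex combinations as above. Therefore
\[
m_j\,\|\delta-\delta^{\Pi_j}\|_w^2\le\frac{16\,m_jr_j^2}{(m_j+r_j)^2}\le8\sqrt{m_jr_j}.
\]
By independence, $\exc(\Pi_j,\delta)\le8\,\E[\sqrt M]\,\E[\sqrt{r_j}]\to0$. Since $m_j\ge1$, Proposition \ref{prop:blyth} gives admissibility in $W^{3/4,2}$. Proposition \ref{prop:norm} extends it to $\alpha\le3/4$.

Finally, the events $\{|\nabla Y_l|\ge2^{l/4}\}$ are independent, with probabilities at least $c$. By the Borel-Cantelli lemma there is a constant $C_1$ such that a.s., for all large $j$, one of them occurs with $j-C_1\log j\le l<j$. For $2^{-j-1}<r\le2^{-j}$ we then have
\[
\sum_k\min\{r^2,k^{-2}\}\,\delta_k^2\ge r^2\sum_{k<2^j}\delta_k^2\ge r^2M^{-2}j^{-8}\,2^{(j-C_1\log j)/2},
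\]
and the lower bound follows from \eqref{eq:mod}.
\end{proof}

\begin{oss}
The lower limit in Theorem \ref{teo:reg} cannot be replaced by an upper limit. Indeed, for each $\alpha<1$ there is a constant estimator which is admissible in $W^{\alpha,2}$ and belongs to no $W^{\beta,2}$ with $\beta>\alpha$. Let $\delta_k:=(k^p/\log k)^{1/2}$ along a sequence $3=k_1<k_2<\cdots$, and $\delta_k:=0$ otherwise. Let $\theta^j$ be the truncation of $\delta$ to $k\le k_j$, and choose the indices so that $\log k_{j+1}\ge2^j\exp(|\theta^j|^2)$. The unit mass at $\theta^j$ has excess risk at most $\epsilon_j:=\exp(-|\theta^j|^2)$, and $L^{\theta^j}/\epsilon_j\to\infty$ in probability. So Proposition \ref{prop:blyth} applies.
\end{oss}

\section{Degrees of freedom and linear estimators}\label{sec:df}

In this section $w_k=k^{-p}$ with $p>0$. The risk in $W^{\alpha,2}$, for $\alpha<1$, is the case $p=2(1-\alpha)$. For an estimator $\delta$ with finite risk at $\theta$, put
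\[
D_n:=\sum_{k\le n}\delta_k\,(x_k-\theta_k).
\]
Its expectation under $\p^\theta$ is $\sum_{k\le n}\operatorname{Cov}(\delta_k,x_k)$, the usual number of degrees of freedom \cite{Efr} of $\delta$ on the first $n$ frequencies. For example, $D_n\sim n$ for the estimator $X$.

\begin{teo}[Stein's bound in infinite dimension]\label{teo:df}
Let $\delta$ be admissible, with finite risk at $\theta$. Let $d$ be the number of indices $k$ such that $\delta_k=x_k$ a.s., and let $\kappa:=\max\{0,\liminf_nD_n/\sqrt n\}$. Then
\[
d+\frac{\kappa^2}{8p}\le2\quad\text{a.s.}
\]
\end{teo}

\begin{proof}
Passing to the translated estimator preserves $d$, and changes $D_n$ by the partial sums of an a.s.\ convergent series. So we may assume $\theta=0$.

Suppose that the inequality fails with positive probability. Then there are a finite set $I$ of indices with $\delta_k=x_k$, and a number $a\ge0$, such that
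\[
\gamma:=\frac{|I|\,p}2+\frac{a^2}4-p>0
\]
and, for some constant $C$ and on an event of positive probability,
\begin{equation}\label{eq:Dn}
aD_n\ge a^2\sum_{k\le n}k^{-1/2}-C\quad\text{for all }n.
\end{equation}
Indeed, if $d\ge3$ we take $|I|=3$ and $a=0$. Otherwise we take $|I|=d$, and choose $a>0$ so that $\gamma>0$ and $\p(\kappa>2a)>0$.

Let $\chi(r):=\min\{1,\max\{r,0\}\}$ and $\bar s_k(t):=\frac a2k^{-1/2}\chi(t-\log k)$. We choose $\sigma_k=0$ for all $k$, and
\[
s_k(t)=e^{pt/2}-1\quad\text{for }k\in I,\qquad s_k(t)=\bar s_k(t)\quad\text{for }k\notin I.
\]
This defines a shift on every interval $[0,\tau]$. In \eqref{eq:lambda}, each $k\in I$ contributes exactly $\log(1+s_k)=pt/2$ to $\Lambda$. Each other index contributes at least
\[
\bar s_k\delta_kx_k-\bar s_k^2-(\bar s_k+\bar s_k^2/2)(x_k^2-1).
\]
We may sum this expression over all $k$, because the extra terms with $k\in I$ are bounded in $t$. Summation by parts and \eqref{eq:Dn} give
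\[
\sum_k\bar s_k\delta_kx_k\ge\frac{a^2}2\sum_k\frac{\chi(t-\log k)}k-C\ge\frac{a^2}2(t-1)-C.
\]
Moreover $\sum_k\bar s_k^2\le a^2(t+1)/4$, and the sum of the last terms is $o(t)$ a.s., by \eqref{eq:noise}. For the speed, $\bar s_k$ varies only while $e^{t-1}<k<e^t$, so
\[
\|\dot h(t)\|_{1/w}^2\le C'e^{pt}\Big(\sum_{k\in I}x_k^2+e^{-t}\sum_{k\le e^t}x_k^2\Big).
\]
The term in parentheses is a.s.\ bounded in $t$. Hence there are a constant $C''$ and an event $A$ of positive probability on which
\[
\Lambda(t)\ge(p+\gamma/2)\,t-C''\quad\text{for all }t,\qquad\|\dot h(t)\|_{1/w}\le C''e^{pt/2}\quad\text{for a.e.\ }t.
\]
Then \eqref{eq:speed} holds with $b$ a multiple of $e^{-\gamma t/4}$, and $\inf_A\Lambda(\tau)\to\infty$. This contradicts Theorem \ref{teo:shift}.
\end{proof}

The next result shows that all pairs $(d,\kappa)$ allowed by Theorem \ref{teo:df} occur, including those for which equality holds.

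\begin{teo}[Linear estimators]\label{teo:lin}
Let $\delta_k=c_kx_k$, where $c_k\in[0,1]$ and $c_k=ak^{-1/2}+O(k^{-\gamma})$ for some $a\ge0$ and $\gamma>1/2$. Let $d$ be the number of indices with $c_k=1$. Then $\kappa=2a$, and $\delta$ is admissible if and only if
\[
d+\frac{a^2}{2p}\le2 .
\]
\end{teo}

\begin{proof}
The risk is finite everywhere, and $D_n/\sqrt n\to2a$ a.s.\ by the law of large numbers. So the condition is necessary, by Theorem \ref{teo:df}.

For sufficiency, let $I:=\{k:c_k=1\}$ and let $n$ be large. Put $c_k':=1-n^{-p}$ for $k\in I$, $c_k':=c_k$ for the other $k\le n$, and $c_k':=0$ for $k>n$. Let $\Pi_n$ be the product of the laws $N(0,c_k'/(1-c_k'))$. Then
\[
\delta_k^{\Pi_n}=c_k'x_k,\qquad m_{\Pi_n}=\prod_{k\le n}(1-c_k')^{1/2}e^{c_k'x_k^2/2},
\]
and $x_k$ has variance $1/(1-c_k')$ under $m_{\Pi_n}\p$. Hence
\[
\exc(\Pi_n,\delta)=n^{-p}\sum_{k\in I}w_k+\sum_{k>n}w_kc_k^2\le Cn^{-p}=:\epsilon_n .
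\]
Let $S_n:=\frac12\sum_{k\le n,\,k\notin I}c_k(x_k^2-1)$. Since $\sum_{k\le n,\,k\notin I}(c_k+\log(1-c_k))=-\frac{a^2}2\log n+O(1)$, there is a constant $c>0$ such that
\begin{equation}\label{eq:ratio}
m_{\Pi_n}/\epsilon_n\ge c\,n^{p-dp/2-a^2/4}\,e^{S_n}.
\end{equation}
The variance of $S_n$ is $v_n^2=\frac{a^2}2\log n+O(1)$. If $d+a^2/(2p)<2$, the right hand side of \eqref{eq:ratio} tends to infinity in probability, and Proposition \ref{prop:blyth} applies.

If equality holds and $a>0$, the exponent of $n$ vanishes, but $v_n\to\infty$ and $S_n/v_n$ converges in law to a standard Gaussian $Z$. Moreover $\p(A\cap\{S_n>v_n\})\to\p(A)\,\p(Z>1)$ for every event $A$. This follows by independence if $A$ depends on finitely many coordinates, and by approximation in general. So $\E[e^{S_n}1_A]\to\infty$ whenever $\p(A)>0$, and Proposition \ref{prop:blyth} applies again.

There remains the case $d=2$, $a=0$, in which $S_n$ converges a.s. The usual estimator is admissible in the plane \cite{Ste56}. By the proof of Proposition \ref{prop:stein}, for each $j$ there is a prior on $\R^I$ with marginal density at least $1$, for which that estimator has excess risk at most $1/j$. Substitute it for the factors $k\in I$ of $\Pi_n$. If $n=n_j\ge j$ is large enough, the resulting prior has excess risk at most $2/j$. Its marginal density is at least $c\,e^{S_{n_j}}$, with $c>0$ not depending on $j$, and we conclude as before.
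\end{proof}

\begin{ex}[Gaussian priors]
Give the coefficients $\theta_k$ independent laws $N(0,\sigma^2k^{1-2H})$, with $\sigma>0$ and $H\in(0,1)$. The resulting random function has regularity $H$, and for $H=1/2$ it is a multiple of a Brownian motion. The posterior mean is linear, with $c_k=\sigma^2k^{1-2H}/(1+\sigma^2k^{1-2H})$. For $\alpha<1$, it is admissible in $W^{\alpha,2}$ if and only if
\[
H>3/4,\qquad\text{or}\qquad H=3/4\ \text{ and }\ \sigma^4\le8(1-\alpha).
\]
For $H\ge3/4$ this is Theorem \ref{teo:lin}. For $H<3/4$, either the risk is everywhere infinite or Theorem \ref{teo:df} is violated, with $\kappa=\infty$.
\end{ex}

\begin{oss}
The complete class theorem of \cite{Sac,Bro} does not extend to these risks. If $a>0$, the admissible estimators of Theorem \ref{teo:lin} are not of the form $\delta_k=\partial_k\log M$ for any random variable $0<M<\infty$. In particular, they are not generalized Bayes for a measure on $H^1_0$ with finite marginal density. Indeed, $\log M-\frac12\sum_{k\le n}c_kx_k^2$ would be independent of $x_1,\dots,x_n$ for each $n$. This would give $|\E[e^{it\log M}]|\le\prod_k(1+t^2c_k^2)^{-1/4}=0$ for all $t\ne0$, which is impossible for a characteristic function.
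\end{oss}

\begin{oss}
The same arguments settle the example of \cite{MS} for all exponential weights: the estimator $\delta_k\equiv1$ is admissible for $w_k=e^{-ck}$, $c>0$, if and only if $c\ge1/2$. The case $c>1/2$ is proved there. If $c<1/2$, take $s_k=0$ and $\sigma_k(t)=\chi(t-k+1)$. Then $\Lambda(t)=t/2+o(t)$ a.s.\ and $\|\dot h(t)\|_{1/w}\le Ce^{ct/2}$, so Theorem \ref{teo:shift} excludes admissibility. If $c\ge1/2$, the unit mass at the truncation of $\delta$ to $k\le n$ has excess risk $Ce^{-cn}$ and marginal density $\exp(\sum_{k\le n}x_k-n/2)$. We conclude as in the equality case above.
\end{oss}

\section{Admissible super-efficient estimators}\label{sec:stein}

Fix $\alpha\in[0,1/2)$, and let $\rho_\alpha:=\E[\,\|X\|_\alpha^2\,]$ be the risk of $X$, which is the Cramer-Rao bound of \cite{MPT}. By Theorem \ref{teo:reg}, an admissible estimator which beats this bound must remove the roughness of $X$. We construct one which lies in $H^1_0$. It applies the priors of Strawderman \cite{Str} and Berger \cite{Ber} to blocks of coefficients, as in blockwise Stein estimation \cite{CT}. The hyperparameter is proportional to the size of the block, which makes the contributions of the blocks summable.

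By \eqref{eq:norm} and the min-max principle, the quadratic form $\|\cdot\|_\alpha^2$ is diagonal in some orthonormal basis $(f_k)$ of $H^1_0$, with non-increasing eigenvalues $q_k\asymp k^{-2(1-\alpha)}$. Parseval's identity gives $\sum_k|f_k(t)-f_k(s)|^2=|t-s|$, hence $\sum_kq_k=\rho_\alpha$. In this section we use the coordinates $y_k:=\int_0^1\dot f_k\,dX$, and $\theta_k$ denotes the coefficient of $u$ along $f_k$.

We need a partition of the indices into finite blocks $B_0,B_1,\dots$, of sizes $n_j\ge32$, such that
\begin{equation}\label{eq:blocks}
\sum_j\frac1{n_j}<\infty,\qquad\sum_{k\in B_j}q_k\ge\frac34\,n_j\max_{k\in B_j}q_k\quad\text{for }j\ge1 .
\end{equation}
To obtain it, split each range $2^l\le k<2^{l+1}$ into at most $N$ classes on which $\min q_k\ge\frac9{10}\max q_k$, with $N$ not depending on $l$. Call a class small if it has fewer than $l^2$ elements, and fix a large $l_0$. For $l>l_0$, attach the small classes of range $l$ to the largest class of range $l-1$. That class has at least $2^{l-1}/N$ elements, so its size grows by at most one fifth, and its maximal eigenvalue is unchanged. The indices below $2^{l_0}$ and the small classes of range $l_0$ form $B_0$. The remaining classes are the other blocks, and \eqref{eq:blocks} holds.

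Put $\gamma_k:=q_k/\min_{i\in B_0}q_i$ for $k\in B_0$, and $\gamma_k:=1$ otherwise. On a block $B$ of size $n$, we define
\begin{equation}\label{eq:est}
\delta_k:=\Big(1-\frac{\psi(t)}{\gamma_k}\Big)y_k,\qquad t:=\sum_{i\in B}\frac{y_i^2}{\gamma_i},\qquad
\psi(t):=\frac{\int_0^1\lambda^{5n/8}\,e^{-\lambda t/2}\,d\lambda}{\int_0^1\lambda^{5n/8-1}\,e^{-\lambda t/2}\,d\lambda}.
\end{equation}

\begin{teo}[A Stein estimator in $H^1_0$]\label{teo:stein}
The estimator $\xi:=\sum_k\delta_kf_k$ satisfies
\[
\E^u[\,\|\xi-u\|_\alpha^2\,]<\rho_\alpha\quad\text{and}\quad\E^u[\,\|\xi-u\|_1^2\,]<\infty,\qquad\text{for every }u\in H^1_0 .
\]
It is admissible in $W^{\beta,2}$ for every $\beta\in[0,1]$.
\end{teo}

\begin{proof}
On a block $B$ of size $n$, let $\lambda$ have density $b\lambda^{b-1}$ on $(0,1)$, where $b:=n/8$. Given $\lambda$, let the $\theta_k$ be independent with laws $N(0,\gamma_k/\lambda-1)$. This prior has finite second moment, because $b>1$. The posterior density of $\lambda$ is proportional to $\lambda^{5n/8-1}e^{-\lambda t/2}$. Hence $\psi(t)$ is the posterior mean of $\lambda$, and $\delta_B:=(\delta_k)_{k\in B}$ is the Bayes estimator.

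\emph{Finite risk in $H^1_0$.} Let $B\ne B_0$, so that $t=|y_B|^2$. If $t\le9n/8$, the posterior density of $1-\lambda$ has logarithmic derivative at most
\[
-(5n/8-1)+9n/16\le-n/32 .
\]
Comparison with an exponential law gives $1-\psi(t)\le32/n$. Therefore
\[
|\delta_B|^2\le\frac Cn+|y_B|^2\,1_{\{|y_B|^2>9n/8\}} .
\]
For all but finitely many blocks $|\theta_B|\le1$, and then the last term has expectation at most $Ce^{-cn}$, by Gaussian concentration. On the other blocks, and on $B_0$, we use $|\delta_B|\le|y_B|$. By \eqref{eq:blocks}, $\E^u[\,|\delta|^2\,]<\infty$.

\emph{Super-efficiency.} We have $t\psi(t)=\E[V\,|\,V\le t]$, where $V$ has the gamma law with shape $5n/8$ and scale $2$. So $t\psi(t)$ is non-decreasing and at most $5n/4$. In particular $-\psi'(t)\le\psi(t)/t$. Let $g_k:=\delta_k-y_k$, which is smooth and bounded with bounded derivatives, and let $\bar q:=\max_{k\in B}q_k/\gamma_k$. On every block, $\sum_{k\in B}q_k/\gamma_k\ge\frac34n\bar q$. This is \eqref{eq:blocks} if $B\ne B_0$, while $q_k/\gamma_k$ is constant on $B_0$. Hence
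\begin{align*}
\sum_{k\in B}q_k\,(g_k^2+2\partial_kg_k)&=(\psi^2-4\psi')\sum_{k\in B}\frac{q_ky_k^2}{\gamma_k^2}-2\psi\sum_{k\in B}\frac{q_k}{\gamma_k}\\
&\le\bar q\,\psi\,\Big(\frac{5n}4+4-\frac{3n}2\Big)<0 .
\end{align*}
By Gaussian integration by parts, the expectation of the left hand side under $\p^u$ equals $\sum_{k\in B}q_k\,(\E^u[(\delta_k-\theta_k)^2]-1)$. Summing over the blocks gives $\E^u[\,\|\xi-u\|_\alpha^2\,]<\rho_\alpha$.

\emph{Admissibility.} By Proposition \ref{prop:norm} it suffices to treat $\beta=1$, that is, $w_k\equiv1$. Let $\Pi_j$ be the product of the priors on $B_0,\dots,B_j$, with all other coordinates set to zero. By independence of the blocks,
\[
\exc(\Pi_j,\delta)=\sum_{i>j}\E[\,|\delta_{B_i}|^2\,]\to0 .
\]
Let $m_B$ be the marginal density on a block. Jensen's inequality and the finite second moment give $-\E[\log m_{B_0}]<\infty$. For $B\ne B_0$ we have $m_B=\int_0^1\lambda^{n/2}e^{(1-\lambda)|y_B|^2/2}\,b\lambda^{b-1}d\lambda$, and Jensen's inequality gives
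\[
-\E[\log m_B]\le\frac n2\int_0^1(\lambda-1-\log\lambda)\,b\lambda^{b-1}\,d\lambda=\frac n{2b(b+1)}\le\frac{32}n .
\]
By \eqref{eq:blocks}, $-\E[\log m_{\Pi_j}]$ is bounded above. Since $\E[\log^+m_{\Pi_j}]\le\E[m_{\Pi_j}]=1$, we get $\E[\log^-m_{\Pi_j}]\le C$ for all $j$. If $\p(A)>0$, Jensen's inequality on $A$ then yields
\[
\E[m_{\Pi_j}1_A]\ge\p(A)\,e^{-C/\p(A)}>0,
\]
and Proposition \ref{prop:blyth} applies.
\end{proof}

Thus the obstruction found in \cite{MPT} disappears once unbiasedness is dropped: an estimator can take values in the parameter space, improve on $X$ for every drift, and admit no further improvement.

\begin{oss}
Two questions remain. We do not know whether the logarithmic factor in Theorem \ref{teo:sharp} can be removed, that is, whether the lower limit in Theorem \ref{teo:reg} can be positive. Also, our necessary conditions rest on the separation argument in Proposition \ref{prop:stein}. They show that every rough estimator is dominated, but they give no formula for an estimator which dominates it.
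\end{oss}

\end{document}
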